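# Undecidability of Reverse-Engineering Algebraic Linearizations over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm can decide whether a monic integer matrix polynomial has the form $z\mathbf a(z)\mathbf d_0\mathbf b(z)+\mathbf c_0$ with integer coefficients, where $\mathbf a$ and $\mathbf b$ are nonconstant and the degrees add. This holds in each degree at least three, even for coefficients with entries in $\{-1,0,1\}$, the dimension being part of the input. When the form exists, the least height of a resulting integer linearization is not bounded by any computable function of the dimension. The same construction shows that it is undecidable whether $\mathbf X^2+\mathbf B\mathbf X+\mathbf C=\mathbf 0$ has an integer matrix solution.

## 1. Introduction

The usual way to find the eigenvalues of an $r\times r$ matrix polynomial is to trade it for a larger pencil, a *linearization*, and hand that to the QZ iteration. One has a great deal of freedom in choosing the pencil. If the polynomial was built from smaller pieces, it is tempting to build the pencil in the same way and never expand anything.

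Chan, Corless, Gonzalez-Vega, Sendra and Sendra [4] showed how to do this for
$$\mathbf h(z)=z\,\mathbf a(z)\mathbf d_0\mathbf b(z)+\mathbf c_0. \tag{1}$$
Let $\mathbf a$ and $\mathbf b$ have degrees $s,t\ge1$. Suppose that $z\mathbf D_A-\mathbf A$ has dimension $rs$, with
$$\det\mathbf a(z)=\det(z\mathbf D_A-\mathbf A),\qquad \mathbf a^{-1}(z)=\mathbf X_A(z\mathbf D_A-\mathbf A)^{-1}\mathbf Y_A, \tag{2}$$
and likewise for $\mathbf b$. Theorem 5 of [4] gives the *algebraic linearization* $z\mathbf D_H-\mathbf H$ of $\mathbf h$, where
$$\mathbf H=\begin{bmatrix}\mathbf A&\mathbf 0&-\mathbf Y_A\mathbf c_0\mathbf X_B\\-\mathbf X_A&\mathbf 0&\mathbf 0\\ \mathbf 0&-\mathbf Y_B&\mathbf B\end{bmatrix},\qquad \mathbf D_H=\begin{bmatrix}\mathbf D_A&&\\&\mathbf d_0&\\&&\mathbf D_B\end{bmatrix}. \tag{3}$$
The *height* of a matrix, pencil or matrix polynomial is the largest absolute value of an entry of its coefficients. Used recursively, (3) can produce an integer pencil of height 1 for a polynomial of exponentially large height.

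Of course, a polynomial may arrive without its recursion. The concluding remarks of [4] propose to recover one by reverse-engineering, and report encouraging first experiments. We ask how far that proposal can be taken over the integers, where height cannot be reduced merely by scaling.

**Definition 1.** Let $\mathbf h$ be monic of degree $d+1$. A **splitting** of $\mathbf h$ over a commutative ring $R$ is an identity (1) with coefficients in $R$, with $s,t\geq 1$ and $s+t=d$. An **integer algebraic linearization** is an integer pencil (3) that comes from a splitting over $\mathbb Z$.

The condition $s+t=d$ says that (3) has the least possible dimension, so that it has no spurious infinite eigenvalues. Some such condition is needed, since otherwise any nonconstant unimodular polynomial could serve as $\mathbf a$.

We prove the following for each fixed $d\ge2$.

- The existence of an integer splitting is undecidable, even for polynomials of height 1 that split over $\mathbb Q$ and modulo every integer (Theorem 4).
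- If the height is left unrestricted, it is undecidable in one fixed dimension (Theorem 5).
- There are polynomials of height 1 that have integer algebraic linearizations, but only ones whose height outgrows every computable function of the dimension (Theorem 7).

The first result contains a statement about the quadratic matrix equation $\mathbf X^2+\mathbf B\mathbf X+\mathbf C=\mathbf 0$, namely that its solvability in integers is undecidable. General systems of quadratic equations are undecidable, by the solution of Hilbert's tenth problem [6, 13]. But this system is far from general: it has $r^2$ equations, only $2r^2$ coefficients, and a quadratic part that we cannot choose. Its solutions correspond to invariant subspaces of a single matrix. Several neighbouring problems *are* decidable, including the factoring of scalar polynomials [12], a single quadratic Diophantine equation [10], and similarity of matrices over $\mathbb Z$ [9].

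The scalar form of (3) appears in [3], and triples (2) for many bases are tabulated in [5]. The theory of monic divisors over $\mathbb C$ is in [8, Chapter 3]; for matrix equations see also [7] and [11]. Bell, Halava, Harju, Karhumäki and Potapov [1] reduced Hilbert's tenth problem to a different matrix equation, whose unknowns are exponents. We know of no earlier undecidability result for monic factors.

## 2. The Basic Idea

A *factoring* of a monic matrix polynomial will mean an expression as a product of two monic matrix polynomials of positive degree. Write $\mathbf h=z\mathbf q+\mathbf h(0)$. In any splitting we have $\mathbf a\mathbf d_0\mathbf b=\mathbf q$, so the leading coefficients $\mathbf T$ and $\mathbf T'$ of $\mathbf a$ and $\mathbf b$ satisfy $\mathbf T\mathbf d_0\mathbf T'=\mathbf I$. Thus $\mathbf T$ and $\mathbf d_0$ are invertible over $R$, and
$$\mathbf q=(\mathbf a\mathbf T^{-1})(\mathbf T\mathbf d_0\mathbf b) \tag{4}$$
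is a factoring. Conversely a factoring gives a splitting with $\mathbf d_0=\mathbf I$. So $\mathbf h$ splits over $R$ exactly when $\mathbf q$ factors over $R$.

A $4\times4$ example shows what can go wrong. Let $f=z^2+z-1$ and
$$\mathbf q(z)=\begin{bmatrix}f\mathbf I_2&\mathbf I_2-z\mathbf N\\ \mathbf 0&f\mathbf I_2\end{bmatrix},\qquad \mathbf N=\begin{bmatrix}0&3\\0&0\end{bmatrix}.$$
This factors over $\mathbb Q$, as multiplication confirms:
$$\mathbf q(z)=\left(z\mathbf I+\begin{bmatrix}0&1&0&-4\\1&1&0&0\\0&0&0&4\\0&0&\frac14&1\end{bmatrix}\right)\left(z\mathbf I+\begin{bmatrix}1&-1&0&1\\-1&0&0&0\\0&0&1&-4\\0&0&-\frac14&0\end{bmatrix}\right).$$
Theorems 1 and 2 will show that *every* factoring of $\mathbf q$ is block triangular, and that the diagonal blocks $z\mathbf I+\boldsymbol\alpha$ and $z\mathbf I+\tilde{\boldsymbol\alpha}$ of its left factor obey
$$\det(\mathbf I-\mathbf N\tilde{\boldsymbol\alpha})\,\det(\mathbf I+\mathbf N\boldsymbol\alpha)=1.$$
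For the factoring above this reads $\frac14\cdot4=1$. For an integer factoring it would force $1+3\alpha_{21}=\pm1$, and so $\alpha_{21}=0$. But the first diagonal block gives $\boldsymbol\alpha^2=\boldsymbol\alpha+\mathbf I$, which no triangular integer matrix satisfies. So $\mathbf q$ has no integer factoring.

Over a field, the second block asks only that a determinant be nonzero. Over $\mathbb Z$ it imposes an *equation* on $\boldsymbol\alpha$. By chaining more blocks together we can impose as many equations as we like, all on the same $\boldsymbol\alpha$. Matrices $\mathbf N$ of rank one will give us addition, and matrices of rank two will give us multiplication.

## 3. The Main Theorems

If $\mathbf a=z^s\mathbf I+z^{s-1}\boldsymbol\alpha+\cdots$, we call $\boldsymbol\alpha$ the *second coefficient* of $\mathbf a$. We write $e_i$ for the standard basis vectors and $\mathbf E_{ij}=e_ie_j^T$. If $\mathbf N$ is a complex matrix with $\mathbf N^2=\mathbf 0$, then $\mathbf I+z\mathbf N$ has determinant 1 and inverse $\mathbf I-z\mathbf N$.

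Theorem 1 says when $(\mathbf I+z\mathbf N)\mathbf a$ can be made monic again by column operations. It is an elementary calculation of the kind familiar from Darboux transformations.

**Theorem 1.** *Let $R$ be a subring of $\mathbb C$. Let $\mathbf a\in R[z]^{m\times m}$ be monic of degree $s\ge1$ with second coefficient $\boldsymbol\alpha$, and let $\mathbf N\in R^{m\times m}$ satisfy $\mathbf N^2=\mathbf 0$.*

*(i) If $\mathbf I+\mathbf N\boldsymbol\alpha$ is invertible over $R$, then there is a matrix $\mathbf W$, invertible over $R[z]$, such that $(\mathbf I+z\mathbf N)\mathbf a\mathbf W$ is monic of degree $s$.*

*(ii) If $\mathbf W$ is invertible over $R[z]$ and $\tilde{\mathbf a}=(\mathbf I+z\mathbf N)\mathbf a\mathbf W$ is monic of degree $s$, with second coefficient $\tilde{\boldsymbol\alpha}$, then*
$$\det(\mathbf I-\mathbf N\tilde{\boldsymbol\alpha})\det(\mathbf I+\mathbf N\boldsymbol\alpha)=1.$$

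*Proof.* For (i), put $\mathbf N'=(\mathbf I+\mathbf N\boldsymbol\alpha)^{-1}\mathbf N$. From $\mathbf N(\mathbf I+\mathbf N\boldsymbol\alpha)=\mathbf N$ we get $\mathbf N\mathbf N'=\mathbf N^2=\mathbf 0$, and hence $(\mathbf N')^2=\mathbf 0$. In the product
$$(\mathbf I+z\mathbf N)\,\mathbf a\,(\mathbf I-z\mathbf N')$$
the coefficient of $z^{s+2}$ is $-\mathbf N\mathbf N'=\mathbf 0$, and that of $z^{s+1}$ is $\mathbf N-(\mathbf I+\mathbf N\boldsymbol\alpha)\mathbf N'=\mathbf 0$. Let $\mathbf L$ be the coefficient of $z^s$. The product has determinant $\det\mathbf a$, which is monic of degree $ms$, so $\det\mathbf L=1$. Take $\mathbf W=(\mathbf I-z\mathbf N')\mathbf L^{-1}$.

For (ii), both $\mathbf W=\mathbf a^{-1}(\mathbf I-z\mathbf N)\tilde{\mathbf a}$ and $\mathbf W^{-1}=\tilde{\mathbf a}^{-1}(\mathbf I+z\mathbf N)\mathbf a$ are polynomials. Each therefore equals the polynomial part of its expansion at infinity:
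$$\mathbf W=-z\mathbf N+\mathbf I+\boldsymbol\alpha\mathbf N-\mathbf N\tilde{\boldsymbol\alpha},\qquad \mathbf W^{-1}=z\mathbf N+\mathbf I-\tilde{\boldsymbol\alpha}\mathbf N+\mathbf N\boldsymbol\alpha.$$
Multiplying $\mathbf W^{-1}(0)\mathbf W(0)=\mathbf I$ on the left by $\mathbf N$, and using $\mathbf N^2=\mathbf 0$, gives
$$(\mathbf I-\mathbf N\tilde{\boldsymbol\alpha})(\mathbf I+\mathbf N\boldsymbol\alpha)\mathbf N=\mathbf N.$$
Thus $\mathbf M=(\mathbf I-\mathbf N\tilde{\boldsymbol\alpha})(\mathbf I+\mathbf N\boldsymbol\alpha)-\mathbf I$ satisfies $\mathbf M\mathbf N=\mathbf 0$. Since also $\mathbf M=\mathbf N(\boldsymbol\alpha-\tilde{\boldsymbol\alpha}-\tilde{\boldsymbol\alpha}\mathbf N\boldsymbol\alpha)$, we have $\mathbf M^2=\mathbf 0$. So $\det(\mathbf I+\mathbf M)=1$. ∎

Factors of a block triangular polynomial need not be block triangular. Theorem 2 describes a family for which they always are.

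**Theorem 2.** *Let $g\in\mathbb C[z]$ be monic with simple roots. Suppose that*
$$\mathbf p=\begin{bmatrix}g\mathbf I_m&\mathbf U_1&&\\&g\mathbf I_m&\ddots&\\&&\ddots&\mathbf U_{k-1}\\&&&g\mathbf I_m\end{bmatrix}$$
*is monic, and that each $\mathbf U_j(z)$ is nonsingular at each root of $g$. Then in every factoring $\mathbf p=\mathbf a\mathbf b$ over $\mathbb C$ both factors are block upper triangular. Their diagonal blocks satisfy $\mathbf a_j\mathbf b_j=g\mathbf I_m$, and $\mathbf a_j^{-1}\mathbf U_j\mathbf a_{j+1}$ is a polynomial for $1\le j<k$.*

*Proof.* We may assume $k\ge2$. Let $t=\deg\mathbf b$, and let $\lambda$ run over the roots of $g$. Because $(\mathbf p-g\mathbf I)^k=\mathbf 0$, the matrix $g^k\mathbf p^{-1}$ is a polynomial, and so is $g^k\mathbf b^{-1}=g^k\mathbf p^{-1}\mathbf a$. Every invariant factor of $\mathbf b$ therefore divides $g^k$. Exactly $\dim\ker\mathbf b(\lambda)$ of them vanish at $\lambda$, so
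$$kmt=\deg\det\mathbf b\le k\sum_\lambda\dim\ker\mathbf b(\lambda).$$

On the other hand, $\ker\mathbf b(\lambda)\subseteq\ker\mathbf p(\lambda)=\mathbb C^m\oplus0$. Write the first block column of $\mathbf b$ as $\begin{bmatrix}\mathbf b_1\\ \mathbf w\end{bmatrix}$. Here $\mathbf b_1$ is $m\times m$ and monic of degree $t$, while $\deg\mathbf w<t$. Then
$$mt\le\sum_\lambda\dim\bigl(\ker\mathbf b_1(\lambda)\cap\ker\mathbf w(\lambda)\bigr)\le\sum_\lambda\dim\ker\mathbf b_1(\lambda)\le\deg\det\mathbf b_1=mt,$$
and equality holds throughout. Equality in the third step shows, by the Smith form, that the poles of $\mathbf b_1^{-1}$ are simple and lie among the $\lambda$. Equality in the second shows that $\mathbf w(\lambda)$ vanishes on $\ker\mathbf b_1(\lambda)$. That kernel contains the columns of the residue of $\mathbf b_1^{-1}$ at $\lambda$. So $\mathbf w\mathbf b_1^{-1}$ has no poles. It also tends to zero at infinity, and hence $\mathbf w=\mathbf 0$.

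Now the first block column of $\mathbf a=\mathbf p\mathbf b^{-1}$ also vanishes below the diagonal. Deleting the first block row and column leaves a factoring of the same kind with $k-1$ blocks, so triangularity follows by induction.

The diagonal blocks give $\mathbf a_j\mathbf b_j=g\mathbf I$, and hence $\mathbf b_j\mathbf a_j=g\mathbf I$. The $(j,j+1)$ block gives $\mathbf U_j=\mathbf a_j\mathbf b_{j,j+1}+\mathbf a_{j,j+1}\mathbf b_{j+1}$. Therefore
$$\mathbf a_j^{-1}\mathbf U_j\mathbf a_{j+1}=\mathbf b_{j,j+1}\mathbf a_{j+1}+\mathbf b_j\mathbf a_{j,j+1},$$
which is a polynomial. ∎

From now on we fix $d\ge2$ and put
$$f(z)=z^d+z^{d-1}-1,\qquad \mu=2\cdot d!\,.$$
Selmer [14] proved that $z^d-z-1$ is irreducible over $\mathbb Q$ for every $d\ge 2$. Up to sign $f$ is its reversal, so $f$ is irreducible too.

Lemma 1 stores an arbitrary number $x$ in a factoring of a scalar matrix. Its proof uses the classical universal decomposition algebra [2].

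**Lemma 1.** *There are matrices $\mathbf C_1,\dots,\mathbf C_d\in\mathbb Z[x,\varepsilon]^{\mu\times\mu}$ such that*
$$(z\mathbf I+\mathbf C_1)\cdots(z\mathbf I+\mathbf C_d)=(f(z)+\varepsilon)\mathbf I$$
*and such that the $(2,1)$ entry of $\mathbf C_1+\dots+\mathbf C_s$ is $x$ for $1\le s<d$.*

*Proof.* Start with $R_0=\mathbb Z[\varepsilon]$ and $f_0=f+\varepsilon$, and adjoin roots one at a time:
$$R_i=R_{i-1}[\xi_i]/\bigl(f_{i-1}(-\xi_i)\bigr),\qquad f_i=f_{i-1}/(z+\xi_i).$$
Then $f+\varepsilon=\prod_i(z+\xi_i)$ over $R_d$. The ring $R_d$ is free over $\mathbb Z[\varepsilon]$, with basis the $d!$ monomials $\prod_i\xi_i^{\nu_i}$, $0\le \nu_i\le d-i$. These include $1,\xi_1,\dots,\xi_{d-1}$.

Order the resulting basis of $R_d\oplus R_d$ so that it begins $(1,0)$, $(0,1)$, $(\xi_1,0)$. Let $\boldsymbol\Xi_i$ be the matrix of multiplication by $\xi_i$. For $1\le s<d$, the first column of $\boldsymbol\Xi_1+\dots+\boldsymbol\Xi_s$ has $0$ in row 2 and $1$ in row 3. So we may take $\mathbf C_i=(\mathbf I+x\mathbf E_{23})\boldsymbol\Xi_i(\mathbf I-x\mathbf E_{23})$. ∎

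**Definition 2.** A **normal system** $\Sigma$ in $x_1,\dots,x_n$ consists of the conditions $x_1=x_2=x_3=1$ and a finite list of equations $\varphi(x)=0$. Each $\varphi$ is either a homogeneous integer linear form, or $x_l-x_ix_j$ with $i,j,l$ distinct. The system has **height 1** if its linear forms have coefficients in $\{-1,0,1\}$.

Any polynomial equation with integer coefficients can be turned into a normal system of height 1. Following Skolem's well-known device, evaluate the polynomial by additions, subtractions and multiplications, starting from $1$ and the unknowns. Give each intermediate result a new name, copy unknowns when distinct indices are needed, and set the final result to zero. Over every subring of $\mathbb C$, the solutions of the equation and of the system correspond bijectively.

Put $m=\mu n$, and cut $\{1,\dots,m\}$ into $n$ consecutive *cells* of size $\mu$. An $m\times m$ matrix $\boldsymbol\alpha$ is *cell diagonal* if it is block diagonal for this partition. For any $\boldsymbol\alpha$, let $x_l(\boldsymbol\alpha)$ be the $(2,1)$ entry of its $l$th diagonal cell, and let $x(\boldsymbol\alpha)$ be the vector of these entries.

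Lemma 2 turns equations into determinants, in the spirit of Valiant [15]. The determinants available to us all equal 1 at a scalar matrix, so scalar matrices have to be excluded.

**Lemma 2.** *From a normal system $\Sigma$ with $n$ unknowns and $n'$ equations one can compute a list of $O(m^2+n')$ integer $m\times m$ matrices $\mathbf N$, called tests, each with $\mathbf N^2=\mathbf 0$, having these properties.*

*(i) If $\boldsymbol\alpha\in\mathbb C^{m\times m}$ is cell diagonal and $x(\boldsymbol\alpha)$ solves $\Sigma$, then $\det(\mathbf I+\mathbf N\boldsymbol\alpha)=1$ for every test.*

*(ii) If $\boldsymbol\alpha\in\mathbb Z^{m\times m}$ is not scalar and $\det(\mathbf I+\mathbf N\boldsymbol\alpha)=\pm1$ for every test, then $x(\boldsymbol\alpha)$ solves $\Sigma$.*

*(iii) The list includes every $\mathbf E_{ij}$ with $i$ and $j$ in different cells. If $\Sigma$ has height 1, then all tests have entries in $\{-1,0,1\}$.*

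*Proof.* A *probe* is a pair $(u,v)$ equal to $(e_i,e_j)$ or to $(e_i+e_j,\,e_i-e_j)$, with $i\ne j$. It *touches* the cells containing $i$ and $j$, and its *reading* is $v^T\boldsymbol\alpha u$. Always $v^Tu=0$. Each $x_l(\boldsymbol\alpha)$ is the reading of a probe that touches only cell $l$.

Take probes $(u_1,v_1),\dots,(u_p,v_p)$, no two touching the same cell, with readings $w_1,\dots,w_p$. Let $\mathbf P=[u_1\ \cdots\ u_p]$ and $\mathbf Q=[v_1\ \cdots\ v_p]$. For a $p\times p$ integer matrix $\mathbf K$, put $\mathbf N=\mathbf P\mathbf K\mathbf Q^T$. Then $\mathbf N^2=\mathbf 0$, because $\mathbf Q^T\mathbf P=\mathbf 0$. The supports of the probes are disjoint, so $\mathbf N$ has the same height as $\mathbf K$. If $\boldsymbol\alpha$ is cell diagonal, then
$$\det(\mathbf I+\mathbf N\boldsymbol\alpha)=\det(\mathbf I+\mathbf K\mathbf Q^T\boldsymbol\alpha\mathbf P)=\det\bigl(\mathbf I+\mathbf K\operatorname{diag}(w_1,\dots,w_p)\bigr). \tag{5}$$
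For $\sigma=\pm1$, the three choices
$$\mathbf K=\sigma\begin{bmatrix}1\\ \vdots\\1\end{bmatrix}\begin{bmatrix}\gamma_1&\cdots&\gamma_p\end{bmatrix},\qquad \begin{bmatrix}0&1&0\\ \sigma&0&\sigma\\ \sigma&0&\sigma\end{bmatrix},\qquad \begin{bmatrix}\sigma&1\\ \sigma&0\end{bmatrix}$$
give (5) the respective values
$$1+\sigma\sum_i\gamma_iw_i,\qquad 1+\sigma(w_3-w_1w_2),\qquad 1+\sigma w_1(1-w_2).$$
Our list consists of the following tests, for both signs $\sigma$.

1. For $i$ and $j$ in different cells, the matrix $\sigma\mathbf E_{ij}$. Here $\det(\mathbf I+\sigma\mathbf E_{ij}\boldsymbol\alpha)=1+\sigma\alpha_{ji}$ for every $\boldsymbol\alpha$.
2. For each $\varphi$ in $\Sigma$, and for $\varphi=x_1-x_2$ and $\varphi=x_1-x_3$, a test for which (5) equals $1+\sigma\varphi(x(\boldsymbol\alpha))$. For a linear form we use all $n$ probes $x_1,\dots,x_n$.
3. For each $l\in\{1,2,3\}$ and each probe not touching cell $l$, with reading $w$, a test for which (5) equals $1+\sigma w(1-x_l(\boldsymbol\alpha))$.

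The count and properties (i) and (iii) are now immediate.

For (ii), observe that $1+y$ and $1-y$ both lie in $\{1,-1\}$ only if $y=0$. The first group of tests therefore makes $\boldsymbol\alpha$ cell diagonal, so that (5) applies. The second gives all the equations $\varphi=0$, including $x_1=x_2=x_3$. Suppose that this common value is not 1. Every probe misses one of the first three cells, so the third group makes every reading vanish. Then $\alpha_{ij}=0$ and $\alpha_{ii}=\alpha_{jj}$ for all $i\neq j$. So $\boldsymbol\alpha$ is scalar, contrary to assumption. ∎

We can now assemble the polynomial. Let $k$ be twice the number of tests. Let $\mathbf N_2,\mathbf N_4,\dots,\mathbf N_k$ be the tests, and let $\mathbf N_j=\mathbf 0$ for odd $j$. Put
$$\mathbf G_j=\mathbf I_m+z\mathbf N_j,\qquad \mathbf N=\operatorname{diag}(\mathbf N_1,\dots,\mathbf N_k),\qquad \mathbf G=\mathbf I+z\mathbf N,\qquad \mathbf S=\mathbf J\otimes\mathbf I_m,$$
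where $\mathbf J$ is the $k\times k$ upper triangular nilpotent Jordan block. The alternating zeros give $\mathbf N\mathbf S\mathbf N=\mathbf 0$. Define
$$\mathbf q_\Sigma=\mathbf G(f\mathbf I+\mathbf S)\mathbf G^{-1}=f\mathbf I+\mathbf S+z(\mathbf N\mathbf S-\mathbf S\mathbf N),\qquad \mathbf h_\Sigma=z\mathbf q_\Sigma+\mathbf I. \tag{6}$$
The polynomial $\mathbf q_\Sigma$ is monic of degree $d$. It has the shape required by Theorem 2, with $g=f$ and
$$\mathbf U_j=\mathbf G_j\mathbf G_{j+1}^{-1}=\mathbf I+z(\mathbf N_j-\mathbf N_{j+1}).$$
For fixed $d$ its dimension is $r=km=O(n^3+nn')$. If $\Sigma$ has height 1, then so do $\mathbf q_\Sigma$ and $\mathbf h_\Sigma$.

Theorem 3 is the central result: factoring $\mathbf q_\Sigma$ over $\mathbb Z$ amounts to solving $\Sigma$.

**Theorem 3.** *Let $\Sigma$ be a normal system.*

*(i) If $\Sigma$ has a solution in a subring $R$ of $\mathbb C$, then $\mathbf q_\Sigma$ is a product of $d$ monic linear factors over $R$.*

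*(ii) Let $\mathbf q_\Sigma=\mathbf a\mathbf b$ be any factoring over $\mathbb Z$, and let $\boldsymbol\alpha$ be the upper left $m\times m$ block of the second coefficient of $\mathbf a$. Then $x(\boldsymbol\alpha)$ solves $\Sigma$.*

*Proof.* For (i), let $x\in R^n$ be a solution. Using Lemma 1, form the $m\times m$ matrices
$$\operatorname{diag}\bigl(\mathbf C_i(x_1,\varepsilon),\dots,\mathbf C_i(x_n,\varepsilon)\bigr),\qquad 1\le i\le d.$$
Let $\boldsymbol\Gamma_i$ be their images under the ring homomorphism $\sum_\ell\mathbf M_\ell\varepsilon^\ell\mapsto\sum_\ell\mathbf J^\ell\otimes\mathbf M_\ell$. Put
$$\mathbf p_s=(z\mathbf I+\boldsymbol\Gamma_1)\cdots(z\mathbf I+\boldsymbol\Gamma_s),$$
so that $\mathbf p_0=\mathbf I$ and $\mathbf p_d=f\mathbf I+\mathbf S$.

For $1\le s<d$, the second coefficient $\boldsymbol\Gamma_1+\dots+\boldsymbol\Gamma_s$ of $\mathbf p_s$ is block upper triangular. Its diagonal blocks all equal one cell diagonal matrix $\boldsymbol\beta_s$, and $x(\boldsymbol\beta_s)=x$. By Lemma 2(i),
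$$\det\bigl(\mathbf I+\mathbf N(\boldsymbol\Gamma_1+\dots+\boldsymbol\Gamma_s)\bigr)=\prod_{j=1}^k\det(\mathbf I+\mathbf N_j\boldsymbol\beta_s)=1.$$
Theorem 1(i) supplies $\mathbf W_s$, invertible over $R[z]$, for which $\tilde{\mathbf p}_s=\mathbf G\mathbf p_s\mathbf W_s$ is monic of degree $s$. Take also $\mathbf W_0=\mathbf W_d=\mathbf G^{-1}$, so that $\tilde{\mathbf p}_0=\mathbf I$ and $\tilde{\mathbf p}_d=\mathbf q_\Sigma$. Each quotient
$$\tilde{\mathbf p}_{s-1}^{-1}\tilde{\mathbf p}_s=\mathbf W_{s-1}^{-1}(z\mathbf I+\boldsymbol\Gamma_s)\mathbf W_s$$
is a polynomial over $R$ that equals $z\mathbf I+O(1)$ at infinity. So it is monic and linear. The product of these $d$ quotients is $\mathbf q_\Sigma$.

For (ii), let $s=\deg\mathbf a$. By Theorem 2, $\mathbf a$ is block upper triangular. Its diagonal blocks $\mathbf a_j$ are monic of degree $s$, with integer second coefficients $\boldsymbol\alpha_j$, and $\boldsymbol\alpha_1=\boldsymbol\alpha$. Moreover
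$$\mathbf V_j=\mathbf a_j^{-1}\mathbf G_j\mathbf G_{j+1}^{-1}\mathbf a_{j+1} \tag{7}$$
is a polynomial. Its determinant is a polynomial and is also a ratio of monic polynomials of equal degree, so $\det\mathbf V_j=1$. Since $\mathbf G_1=\mathbf I$, telescoping gives
$$\mathbf a_j=(\mathbf I+z\mathbf N_j)\,\mathbf a_1\,\mathbf V_1\cdots\mathbf V_{j-1}.$$
By Theorem 1(ii) over $\mathbb C$, we have $\det(\mathbf I-\mathbf N_j\boldsymbol\alpha_j)\det(\mathbf I+\mathbf N_j\boldsymbol\alpha)=1$. Both determinants are integers, so $\det(\mathbf I+\mathbf N_j\boldsymbol\alpha)=\pm1$ for every $j$.

It remains to see that $\boldsymbol\alpha$ is not scalar. Since $\mathbf a_1\mathbf b_1=f\mathbf I_m$ and $f$ is irreducible, $\det\mathbf a_1=f^{ms/d}$. Comparing coefficients of $z^{ms-1}$ gives $\operatorname{tr}\boldsymbol\alpha=ms/d$. A scalar $\boldsymbol\alpha$ would thus equal $(s/d)\mathbf I$, which is not an integer matrix because $0<s<d$. Lemma 2(ii) completes the proof. ∎

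## 4. Implications

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [6, 13] in the following form. *For every recursively enumerable set $E\subseteq\mathbb Z^p$ there is an integer polynomial $F$ such that $\tau\in E$ if and only if $F(\tau,y)=0$ for some integer vector $y$. In particular, no algorithm decides whether an integer polynomial has an integer zero.*

**Theorem 4.** *Fix $d\ge2$. No algorithm decides, given $r$ and a monic $\mathbf h\in\mathbb Z[z]^{r\times r}$ of degree $d+1$ and height 1, whether $\mathbf h$ has a splitting over $\mathbb Z$. This remains true if the degrees $s$ and $t$ are prescribed, and if $\mathbf h$ is promised to have such a splitting over $\mathbb Q$ and modulo every integer greater than 1. The same statements hold for factorings of monic polynomials of degree $d$.*

*Proof.* Given an integer polynomial $F(y)$, let $\Sigma$ be a normal system of height 1 for
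$$(2y_0-1)(3y_0-1)F(y)=0.$$
This has solutions in $\mathbb Z[\frac12]$ and in $\mathbb Z[\frac13]$. By Theorem 3(i), $\mathbf q_\Sigma$ is a product of monic linear factors over each of these rings. Modulo any prime power, at least one of the two products can be reduced. The Chinese remainder theorem then gives the promise for every modulus.

If $F$ has an integer zero, then $\mathbf q_\Sigma$ is a product of monic linear integer factors, which may be grouped to give any $s$ and $t$. If $F$ has none, then $\mathbf q_\Sigma$ has no integer factoring, by Theorem 3(ii). By (4), the same alternative holds for splittings of $\mathbf h_\Sigma$. ∎

**Corollary 1.** *No algorithm decides, given $r$ and $\mathbf B,\mathbf C\in\{-1,0,1\}^{r\times r}$, whether*
$$\mathbf X^2+\mathbf B\mathbf X+\mathbf C=\mathbf 0$$
*has a solution $\mathbf X\in\mathbb Z^{r\times r}$.*

*Proof.* The equation holds exactly when $z^2\mathbf I+z\mathbf B+\mathbf C=(z\mathbf I+\mathbf B+\mathbf X)(z\mathbf I-\mathbf X)$, and every factoring has this form. Apply Theorem 4 with $d=2$. ∎

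In a fixed degree and dimension there are only finitely many integer polynomials of height 1. If we give up the bound on the height, we can fix the dimension, and indeed everything except one parameter.

**Theorem 5.** *Let $d\ge2$, and let $E\subseteq\mathbb Z$ be recursively enumerable. There are a monic integer matrix polynomial $\mathbf q$ of degree $d$ and an integer matrix $\boldsymbol\Delta$ such that, for $\tau\in\mathbb Z$,*
$$\mathbf q(z)+\tau z\boldsymbol\Delta\ \text{ has a factoring over }\mathbb Z\quad\Longleftrightarrow\quad\tau\in E.$$
*Hence there is a fixed dimension, depending on $d$, in which integer factoring in degree $d$ and integer splitting in degree $d+1$ are undecidable.*

*Proof.* Choose $F$ for $E$, and form a normal system for $F(x_4,y)=0$. Append the linear equation $x_4-\tau x_1=0$, and call the result $\Sigma(\tau)$. It has an integer solution exactly when $\tau\in E$. Only two tests depend on $\tau$, and they depend on it affinely. By (6), $\mathbf q_{\Sigma(\tau)}=\mathbf q+\tau z\boldsymbol\Delta$ for fixed $\mathbf q$ and $\boldsymbol\Delta$. Apply Theorem 3. For the last statement, take $E$ to be undecidable. ∎

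Besides (1), the paper [4] linearizes the product $\mathbf a\mathbf b$ and the two *Horner steps* $z\mathbf d_0\mathbf a+\mathbf c_0$ and $z\mathbf a\mathbf d_0+\mathbf c_0$. By a *recursive formulation* we mean a derivation from linear matrix polynomials by these four rules, with integer coefficients and with degrees adding at each step. Horner steps alone always give one, and merely reproduce the monomial coefficients. One might hope at least to recognize when there is any other kind.

**Theorem 6.** *No algorithm decides, given a monic cubic integer matrix polynomial of height 1, whether it has a recursive formulation that uses something other than Horner steps.*

*Proof.* Take $d=2$ and a normal system $\Sigma$ of height 1. If $\Sigma$ has an integer solution, then $\mathbf h_\Sigma$ splits. Conversely, suppose that $\mathbf h_\Sigma$ has a formulation of the stated kind. We show that $\Sigma$ has an integer solution by considering the last step. Because $\mathbf h_\Sigma$ is monic and degrees add, every leading coefficient and every $\mathbf d_0$ in the formulation is invertible over $\mathbb Z$.

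If the last step is (1), then $\mathbf q_\Sigma$ factors by (4). If it is a Horner step, its operand is the quadratic $\mathbf d_0^{-1}\mathbf q_\Sigma$ or $\mathbf q_\Sigma\mathbf d_0^{-1}$. This operand must have been formed as a product, so again $\mathbf q_\Sigma$ factors. In both cases Theorem 3(ii) applies.

If the last step is a product, then $\mathbf h_\Sigma$ itself has an integer factoring. Now $\mathbf h_\Sigma$ has the shape required by Theorem 2, with
$$g=zf+1=z^3+z^2-z+1,\qquad \mathbf U_j=z\mathbf G_j\mathbf G_{j+1}^{-1}.$$
Indeed $g$ is irreducible, since $g(\pm1)\neq0$, and $g(0)=1$. Theorem 2 shows that $z\mathbf V_j$ is a polynomial, where $\mathbf V_j$ is defined by (7). Since $\mathbf a_j(0)\mathbf b_j(0)=\mathbf I$, the matrix $\mathbf V_j$ has no pole at zero, so it too is a polynomial. The second coefficient of $g$ is 1, as was that of $f$. The rest of the proof of Theorem 3(ii) now applies with $g$ and $3$ in place of $f$ and $d$. ∎

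We turn to heights. For a concrete example, take the normal system with equations
$$x_4=x_1+x_2,\qquad x_{2i+3}=x_{2i+2},\qquad x_{2i+4}=x_{2i+2}x_{2i+3}\qquad(1\le i\le\ell).$$
Then $\mathbf q_\Sigma$ has height 1 and dimension $O(\ell^3)$, and it factors over $\mathbb Z$. Yet the left factor of every integer factoring contains the entry $2^{2^\ell}$.

This does not yet bound the height of (3). A polynomial of large height may have a pencil of small height, which is the whole attraction of the construction. Furthermore $\mathbf Y_A$ and $\mathbf X_B$ enter (3) only through a product, so large numbers might cancel. Lemma 3 shows that they cannot be hidden completely.

**Lemma 3.** *For fixed $d\geq 2$ there is a computable function $\psi(\rho,\eta)$ with the following property. Let $\Sigma$ be a normal system of height 1 for which $\mathbf h_\Sigma$ has dimension at most $\rho$. If $\mathbf h_\Sigma$ has an integer algebraic linearization of height at most $\eta$, then $\Sigma$ has an integer solution with $\max_l|x_l|\le\psi(\rho,\eta)$.*

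*Proof.* We compute a solution from $\Sigma$, the pencil (3), and the degree $s$. The blocks $\mathbf D_A$, $\mathbf A$, $\mathbf X_A$, $\mathbf d_0$, $\mathbf D_B$, $\mathbf B$ and $\mathbf Y_B$ can be read from the pencil. The leading coefficients $\mathbf T$ and $\mathbf T'$ of $\mathbf a$ and $\mathbf b$ are not known to us.

First we recover the monic polynomial $\hat{\mathbf a}=\mathbf T^{-1}\mathbf a$. Since $\det\mathbf a$ has degree $rs$, equation (2) shows that $\mathbf D_A$ is nonsingular. With $\mathbf A'=\mathbf D_A^{-1}\mathbf A$ and $\mathbf Y'=\mathbf D_A^{-1}\mathbf Y_A\mathbf T$, we have
$$\sum_{j\ge0}z^{-j-1}\mathbf X_A(\mathbf A')^j\mathbf Y'=\hat{\mathbf a}^{-1}(z)=z^{-s}\mathbf I+O(z^{-s-1}).$$
Let $\mathbf O$ be the square matrix with block rows $\mathbf X_A(\mathbf A')^j$, $0\le j<s$. The product
$$\mathbf O\begin{bmatrix}\mathbf Y'&\mathbf A'\mathbf Y'&\cdots&(\mathbf A')^{s-1}\mathbf Y'\end{bmatrix}$$
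has identity blocks on its antidiagonal and zero blocks above it. So $\mathbf O$ is nonsingular, and $\mathbf Y'$ is the last block column of $\mathbf O^{-1}$. We can therefore compute $\hat{\mathbf a}$. The transposed argument computes $\hat{\mathbf b}=\mathbf b(\mathbf T')^{-1}$.

Because $\mathbf T\mathbf d_0\mathbf T'=\mathbf I$, we now know
$$\hat{\mathbf q}=\hat{\mathbf a}\,\mathbf d_0\,\hat{\mathbf b}\,\mathbf d_0^{-1}=\mathbf T^{-1}\mathbf q_\Sigma\mathbf T.$$
Find a nonsingular rational $\mathbf Z$ with $\mathbf q_\Sigma\mathbf Z=\mathbf Z\hat{\mathbf q}$. To do so, solve this linear system, expand the determinant as a polynomial on the solution space, and pick a point where it is nonzero.

The matrix $\mathbf M=\mathbf Z\mathbf T^{-1}$ commutes with $\mathbf q_\Sigma$, and hence by (6) with $\mathbf S$ and with $\mathbf N\mathbf S-\mathbf S\mathbf N$. Commuting with $\mathbf S$ makes $\mathbf M$ block upper triangular, with all diagonal blocks equal to some $\mathbf M_0$. The $(j,j+1)$ blocks of the other relation show that $\mathbf M_0$ commutes with every test. By Lemma 2(iii) the tests generate the full matrix algebra, so $\mathbf M_0$ is scalar.

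By (4) and Theorem 2, $\mathbf a\mathbf T^{-1}$ is a block upper triangular left factor of $\mathbf q_\Sigma$. It follows that
$$\mathbf Z\hat{\mathbf a}\mathbf Z^{-1}=\mathbf M(\mathbf a\mathbf T^{-1})\mathbf M^{-1}$$
has the same upper left $m\times m$ block as $\mathbf a\mathbf T^{-1}$. We can compute the left side, and Theorem 3(ii) lets us read an integer solution of $\Sigma$ from it.

This procedure halts on arbitrary input, if we let it give up when a step is impossible. For given $\rho$ and $\eta$ there are only finitely many systems, degrees $s$ and integer pencils to try, and we can list them. Let $\psi(\rho,\eta)$ be the least nonnegative integer bounding the absolute values of all the outputs. ∎

**Theorem 7.** *Fix $d\ge2$ and a computable function $\phi:\mathbb N\to\mathbb N$. For every sufficiently large $\rho$ there is a monic integer matrix polynomial of degree $d+1$, height 1 and dimension at most $\rho$ that has integer algebraic linearizations, all of them of height greater than $\phi(\rho)$.*

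*Proof.* The function $\theta(\rho)=\psi(\rho,\phi(\rho))+1$ is computable, so its graph is recursively enumerable. Hence there is a fixed normal system of height 1 whose integer solutions project, on two coordinates $(x_4,x_5)$, exactly onto that graph.

Force $x_4=\rho$ by building $\rho$ from its binary digits. This takes $O(\log\rho)$ more unknowns and linear equations of height 1. The resulting system $\Sigma$ has integer solutions, and all of them have $x_5=\theta(\rho)$. The dimension of $\mathbf h_\Sigma$ is $O(\log^3\rho)$, which is at most $\rho$ when $\rho$ is large.

By Theorem 3(i), $\mathbf h_\Sigma$ has an integer splitting with monic $\mathbf a$ and $\mathbf b$. Their block companion matrices, with the usual integer triples, give an integer algebraic linearization. If any such linearization had height at most $\phi(\rho)$, Lemma 3 would give a solution with $|x_5|<\theta(\rho)$, which is impossible. ∎

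*Remark 1.* The Frobenius companion matrix of each polynomial in Theorem 7 has height 1. So insisting on an integer algebraic linearization can raise the height by an amount that no computable function of the dimension bounds.

## 5. Concluding Remarks

Nothing here counts against algebraic linearization when the recursion is supplied with the problem. Nor does it rule out methods that often find a recursion, or that accept fractions or floating-point numbers. The sum rule of [4] is also outside our scope, since every monic polynomial is trivially a sum. What is ruled out is a general procedure for deciding whether an integer splitting exists, and any computable guarantee on the height of the result.

Our examples are very degenerate. Each of the $d$ eigenvalues of $\mathbf q_\Sigma$ has $m$ Jordan chains of length $k$. Some degeneracy is unavoidable. Monic right divisors are determined by invariant subspaces of the companion matrix [8, Chapter 3]. When the eigenvalues are simple there are only finitely many such subspaces, and one can try them all.

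We do not know whether integer factoring is decidable when the companion matrix is diagonalizable but has repeated eigenvalues. We also do not know the least dimension for which it is undecidable. The dimension in Theorem 5 comes from a Diophantine definition of an undecidable set, and we have made no attempt to keep it small.
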